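\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which class weights are best when the bias is not zero?\\ A finite-sample study of the hinge loss on Gaussian classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of sample weights on feature learning is studied for a unit-norm linear classifier trained on $M$ samples from two isotropic Gaussian classes in $\R^N$, whose centers lie on opposite rays from the origin. For the hinge loss we prove a finite-sample analogue of the Gauss--Markov theorem. Weight each sample by the norm of its class center divided by its class variance. The resulting overlap with the discriminative direction stochastically dominates the overlap given by any other fixed positive weights, at every fixed bias, margin, and degree of imbalance. This holds exactly when $M\le N$. For general $M$ it holds up to an error $O(Ne^{-cM})$, provided that relaxing the norm constraint lowers the expected minimal loss by order $M$ for all weights between the two being compared. Symmetric classes thus call for no reweighting even at nonzero bias, whereas centered data with equal variances call for inverse-frequency weights. Conversely, among convex nonincreasing losses, only hinge and affine losses make equal weights optimal for symmetric classes at all biases, margins, and noise levels.
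\end{abstract}

\section{Introduction}

Two common remedies for class imbalance are to reweight the classes and to shift their margins or logits during training \citep{cao,menon}. Experiments suggest that rebalancing the samples can harm the learned features \citep{kang,cao}. \citet{ot} gave an explanation in a model of two Gaussian classes, where the quality of the feature is the overlap $m$ between the learned direction and the true one. They applied the replica method in the high-dimensional limit. For equal variances and bias $b=0$, they found that equal class weights are a stationary point of $m$ for every label-symmetric loss.

Their derivation rests on the fact that at $b=0$ the two classes become indistinguishable once each input is multiplied by its label. One of their numerical observations lies outside this argument. For the zero-one loss, equal weights remained best after the overlap had been maximized over $b$, although the maximizing bias was far from zero. For the cross-entropy loss they did not. A nonzero bias amounts to a pair of unequal class margins, so this suggests a question about how the two remedies interact: \emph{for which losses are the best weights independent of the bias, and what are those weights?}

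In this paper we answer the question for convex nonincreasing losses. The hinge loss has this property, and in a strong form. One explicit choice of weights maximizes $\Prob(m>c)$ for all $c$ simultaneously, among all fixed positive sample-wise weights. The statement is exact whenever the number of samples does not exceed the dimension. With more samples it holds up to an exponentially small error when the norm constraint is strongly binding. We verify that condition for the equal-variance data parameters of \citet{ot} whenever both class margins are at least one. Apart from affine losses, no other convex nonincreasing loss has the property. The zero-one observation is explained at the level of the replica equations only.

The proof does not compute the law of $m$. We move the weights along a segment and follow the minimizer. Its velocity can point toward or away from the true direction on a given dataset. A suitable conditional expectation of the velocity, however, never points away.

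Section~\ref{sec:setup} describes the model and earlier work. Section~\ref{sec:analysis} states the results, proves the comparison theorems and their converse, and relates them to the replica equations. Section~\ref{sec:conclusion} discusses what remains open, and two auxiliary proofs are placed in the appendices.

\section{Problem setup, formulation, and related work}\label{sec:setup}

\subsection{Data-generation process}

Fix a unit vector $\mu\in\R^N$ and labels $y_1,\dots,y_M\in\{\pm1\}$. Random labels are handled by conditioning on them. We work with the signed inputs $z_i=y_ix_i$ and assume
\begin{equation}
z_i=a_i\mu+\sigma_i\xi_i,\qquad a_i>0,\quad \sigma_i>0,
\end{equation}
where $\xi_1,\dots,\xi_M$ are independent standard Gaussian vectors. In the \emph{two-class model}, $a_i=a_{y_i}$ and $\sigma_i=\sigma_{y_i}$, so the class centers are $a_+\mu$ and $-a_-\mu$. The class frequencies are denoted by $r_\pm$. The model of \citet{ot} has $a_\pm=1$. We call the classes \emph{symmetric} if in addition $\sigma_+=\sigma_-=\sigma$. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$.

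\subsection{Classifier and loss}

For weights $s\in[0,\infty)^M$ and margins $\kappa_i\in\R$, define
\begin{equation}\label{eq:est}
H_s(w)=\sum_{i=1}^M s_i\,(\kappa_i-\ip{z_i}{w})_+,\qquad
\hat w(s)\in\operatorname*{arg\,min}_{\|w\|=1}H_s(w),\qquad
m(s)=\ip{\hat w(s)}{\mu}.
\end{equation}
Ties are broken by any measurable rule that depends only on the data and the set of minimizers. In the two-class model we take $\kappa_i=\kappa-y_ib$. Then \eqref{eq:est} is the estimator of \citet{ot}, rescaled to the unit sphere, with loss $(\kappa-h)_+$ and bias $b$.

For any test-time bias $b'$, the rule $\operatorname{sgn}(\ip{\hat w}{x}+b')$ has error $\Phi(-(a_ym+yb')/\sigma_y)$ on class $y$. A larger overlap therefore lowers both class-wise errors at every threshold.

\subsection{An order on the weights}

The reference weights are
\begin{equation}
s_i^*=a_i/\sigma_i^2 ,
\end{equation}
or any positive multiple of them. We say that strictly positive weights $s'$ are \emph{flatter} than $s$ if
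\begin{equation}\label{eq:flat}
\Big(\frac{s_i}{s'_i}-\frac{s_j}{s'_j}\Big)\Big(\frac{s'_i}{s^*_i}-\frac{s'_j}{s^*_j}\Big)\ge0\qquad\text{for all }i,j.
\end{equation}
The weights $s^*$ are flatter than every $s$. For class-wise weights, $s'$ is flatter than $s$ whenever $s'_+/s'_-$ lies between $s_+/s_-$ and $s^*_+/s^*_-$.

We measure the strength of the norm constraint by
\begin{equation}
\Delta(s)=\min_{\|w\|\le1}H_s(w)-\min_{\|w\|\le2}H_s(w),
\end{equation}
and call $H_s$ \emph{binding} if $\Delta(s)>0$. By convexity, this means that the minimizers over the unit ball are not local minimizers over $\R^N$. The same term is used for other convex functions.

\subsection{Related work}

\citet{ot} is the closest work. Its analytical statement for this model is the vanishing of one derivative, at $b=0$, in the limit $N\to\infty$, under the replica symmetric ansatz. We treat one loss, but obtain a global comparison of distributions at finite size, with arbitrary bias and unequal variances.

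\citet{mignacco} and \citet{loureiro} proved asymptotic formulae for convex losses on Gaussian mixtures, and \citet{kammoun} did so for support vector machines. \citet{mai} used formulae of this kind and the Cauchy--Schwarz inequality to optimize the loss function. \citet{stromberg} characterized weighted risk minimization in the proportional limit. For the square loss they found the class weight that equalizes the two class-wise errors, which it does by driving the fitted bias to zero. \citet{loffredo} and \citet{takahashi} studied resampling by the replica method, and \citet{kini} and \citet{lyu} analyzed class-dependent margins. These characterizations are asymptotic and do not order the finite-sample laws of differently weighted estimators. Our comparison also holds the bias fixed, which isolates the effect of the weights on the direction.

Inverse-variance weights go back to \citet{aitken}, and distributional forms of their optimality are known for linear estimators \citep{berk}. The estimator \eqref{eq:est} is nonlinear and has no closed form. Our proof borrows two ideas. One is to follow a support vector machine along a path of parameters \citep{hastie}, including a path of sample weights \citep{karasuyama}. The other is to decompose the law of an estimator according to its active set, as done for regression quantiles by \citet{koenker} and, together with a Gaussian orthogonal decomposition, for the lasso by \citet{lee}. To our knowledge, the drift identity obtained below and the resulting dominance are new.

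\section{Theoretical analysis}\label{sec:analysis}

\subsection{Overview}

The first result has no error term and no condition on the model parameters.

\begin{theorem}\label{thm:exact}
Let $M\le N$, and let $s,s'$ be strictly positive weights with $s'$ flatter than $s$, for instance $s'=s^*$. Then, for all margins $\kappa_1,\dots,\kappa_M$,
\[
\Prob(m(s')>c)\ \ge\ \Prob(m(s)>c)\qquad\text{for every }c.
\]
If all $\kappa_i>0$ and $s'$ is not proportional to $s$, then $\E m(s')>\E m(s)$.
\end{theorem}

The data are separable when $M\le N$, but the weights still enter whenever the margins cannot all be attained at unit norm. The second result allows any sample size and also allows zero weights.

\begin{theorem}\label{thm:general}
Let $M,N$ be arbitrary and let $a_i,\sigma_i,|\kappa_i|\le L$, where $L\ge1$. Let $s\in[0,1]^M$, and let $s'\in(0,1]^M$ be flatter than $s$. Suppose that for some $\gamma\in(0,1]$,
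\begin{equation}\label{eq:cond}
\E\,\Delta\big((1-t)s+ts'\big)\ge\gamma M\qquad\text{for all }t\in[0,1].
\end{equation}
Then, with an absolute constant $C$,
\[
\int_{-1}^1\big(\Prob(m(s)>c)-\Prob(m(s')>c)\big)_+\,dc\ \le\ \frac{CL^2N}{\gamma^2}\exp\Big(-\frac{\gamma^2M}{144L^2}\Big).
\]
\end{theorem}

The left side equals $\E(m(s)-m(s'))_+$ under the quantile coupling of the two overlaps. Some hypothesis is needed when $M>N$, as an example in Section~\ref{sec:dominance} shows. The next proposition, proved in Appendix~\ref{app:cond}, verifies \eqref{eq:cond} in concrete cases.

\begin{proposition}\label{prop:cond}
In the two-class model, split each class into one or more groups, each of at least $\alpha_0N$ samples, and let $s$ be constant on each group. There are $\kappa_0$ and $c_0>0$, depending only on $a_\pm,\sigma_\pm$ and $\alpha_0>0$, such that
\[
\E\Delta(s)\ge c_0\sum_i s_i\qquad\text{whenever }\kappa-|b|\ge\kappa_0.
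\]
For symmetric classes with $\sigma=0.6$ and $\alpha_0=3$, one may take $\kappa_0=1$ and $c_0=0.006$.
\end{proposition}

The equal-variance examples of \citet{ot} have $\sigma=0.6$, $M=20N$ and $r_+\in\{0.2,0.5\}$. With $\kappa=2$, the proposition covers these examples for all class weights and all $b\in[-1,1]$.

In the proportional regime the comparison also holds on a single dataset, uniformly in the class weights and the bias. We write $m(s,b)$ and $\Delta(s,b)$ to display the bias.

\begin{corollary}\label{cor:uniform}
Consider the two-class model with fixed $a_\pm,\sigma_\pm,\kappa$ and with $N/M$ bounded. Let $K$ be a compact interval and fix $\gamma>0$. Suppose that $\E\Delta(s,b)\ge\gamma M$ for all $b\in K$ and all class weights with $s_++s_-=1$. Then for every $\varepsilon>0$ there are $C,c>0$, independent of $M$, such that
\[
\Prob\Big(\sup_{s_+\in[0,1],\ b\in K}\big[m(s,b)-m(s^*,b)\big]>\varepsilon\Big)\le Ce^{-cM}.
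\]
\end{corollary}

The class weights and the bias $b\in K$ may therefore be fitted to the data in any way. With high probability, retraining with $s^*$ at the fitted bias loses at most $\varepsilon$ in overlap. The proof is in Appendix~\ref{app:uniform}. The converse for other losses is Theorem~\ref{thm:converse} in Section~\ref{sec:converse}.

\subsection{Motion of the minimizer}\label{sec:motion}

For a unit vector $w$, let
\[
I(w)=\{i:\ip{z_i}{w}<\kappa_i\},\qquad J(w)=\{j:\ip{z_j}{w}=\kappa_j\}
\]
be the samples that violate their margins and those that meet them exactly.

\begin{lemma}\label{lem:generic}
Almost surely, for every unit vector $w$, the vectors $w$ and $(z_j)_{j\in J(w)}$ are linearly independent.
\end{lemma}

\begin{proof}
Almost surely, $(z_j)_{j\in J}$ is linearly independent for every $J$ with $|J|\le N$. For such $J$, let $p_J$ be the unique vector in their span with $\ip{z_j}{p_J}=\kappa_j$ for all $j\in J$. Multiplying these $z_j$ by $c>0$ divides $p_J$ by $c$. Hence each ray in $(\R^N)^J$ meets the set $\{\|p_J\|=1\}$ at most once, and this set is null.

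If $J\subset J(w)$, $|J|\le N$, and $w$ lies in the span of $(z_j)_{j\in J}$, then $w=p_J$. Outside the null sets this is impossible. Taking $|J|=N$ rules out $|J(w)|\ge N$, and taking $J=J(w)$ then finishes the proof.
\end{proof}

Suppose that $H_s$ is binding, and let $w$ minimize it over the unit ball. Then $\|w\|=1$, and $-\nu w\in\partial H_s(w)$ for some $\nu>0$. The subgradient inequality reads
\[
H_s(v)\ge H_s(w)+\nu(1-\ip{w}{v})\qquad(v\in\R^N).
\]
Applying it with $\|v\|\le2$ and with $\|v\|\le1$ gives, respectively,
\begin{equation}\label{eq:growth}
\nu\ge\Delta(s),\qquad H_s(v)\ge H_s(w)+\frac\nu2\|v-w\|^2\quad(\|v\|\le1).
\end{equation}
In particular, $w$ is the unique minimizer over the ball, and $w=\hat w(s)$. With $I=I(w)$ and $J=J(w)$, the optimality condition is
\begin{equation}\label{eq:kkt}
\nu w=T_I+\sum_{j\in J}\lambda_jz_j,\qquad T_I=\sum_{i\in I}s_iz_i,\qquad 0\le\lambda_j\le s_j.
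\end{equation}
Let $Q_J$ be the projection onto the orthogonal complement of $(z_j)_{j\in J}$. Let $P$ be the projection onto the orthogonal complement of these vectors and $w$. Lemma~\ref{lem:generic} gives $Q_Jw\ne0$, and $w=p_J+Q_Jw$. Therefore \eqref{eq:kkt} yields
\begin{equation}\label{eq:explicit}
PT_I=0,\qquad
\nu=\frac{\|Q_JT_I\|}{\|Q_Jw\|}\ge\|Q_JT_I\|,\qquad
w=p_J+\sqrt{1-\|p_J\|^2}\,\frac{Q_JT_I}{\|Q_JT_I\|}.
\end{equation}

Now let $s(t)=(1-t)s+ts'$, and denote derivatives in $t$ by dots. Thus $\dot s=s'-s$ and $\dot T_I=\sum_{i\in I}\dot s_iz_i$.

\begin{lemma}\label{lem:path}
For almost every dataset for which $H_{s(t)}$ is binding at all $t\in[0,1]$, and for every $f\in C^1[-1,1]$,
\[
f(m(s'))-f(m(s))=\int_0^1 f'(m)\,\frac{\ip{\mu}{P\dot T_I}}{\nu}\,dt,
\]
where $m,\nu,I,P$ are evaluated at $s(t)$.
\end{lemma}

\begin{proof}
The minimizer $w(t)$ is unique on a compact set, hence continuous in $t$. The set of $t$ on which $(I,J)$ takes a given value is semialgebraic. So $[0,1]$ splits into finitely many points and open intervals on which $(I,J)$ is constant.

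On such an interval, $w$ and $\nu$ are smooth by \eqref{eq:explicit}, and the $\lambda_j$ are smooth by \eqref{eq:kkt} and linear independence. Differentiating $\|w\|=1$ and $\ip{z_j}{w}=\kappa_j$ for $j\in J$ shows that $P\dot w=\dot w$. Differentiating \eqref{eq:kkt} and then applying $P$ gives $\nu\dot w=P\dot T_I$. The claim follows by integration.
\end{proof}

\subsection{The drift of the overlap}

The integrand in Lemma~\ref{lem:path} has no fixed sign. Its mean is governed by the deterministic numbers
\begin{equation}
D_I(t)=\sum_{i\in I}\dot s_ia_i-\frac{\big(\sum_{i\in I}\dot s_is_i(t)\sigma_i^2\big)\big(\sum_{i\in I}s_i(t)a_i\big)}{\sum_{i\in I}s_i(t)^2\sigma_i^2},\qquad D_\emptyset=0.
\end{equation}
Up to a positive factor, $D_I$ is the derivative of the signal-to-noise ratio of $T_I$ for a fixed set $I$. The set $I$ selected by the estimator depends on the data, so $T_I$ is not Gaussian. The next lemma shows that this selection causes no correction.

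\begin{lemma}[Drift identity]\label{lem:drift}
Let $s'$ be strictly positive and fix $t\in(0,1)$. Let $A$ be the event that $H_{s(t)}$ is binding. For every bounded measurable function $h$,
\[
\E\big[\one_A\,h(w,\nu)\,\ip{\mu}{P\dot T_I}\big]=\E\big[\one_A\,h(w,\nu)\,\|P\mu\|^2D_I(t)\big].
\]
\end{lemma}

\begin{proof}
In this proof $s_i$ stands for $s_i(t)>0$. Fix a nonempty set $I$, and let $A_I$ be the event that $A$ holds and $I(w)=I$. It suffices to prove the identity with $A_I$ in place of $A$.

\emph{Step 1: Gaussian decomposition.} For $i\in I$, define $\zeta_i$ by
\begin{equation}\label{eq:decomp}
z_i=a_i\mu+\theta_i\Big(T_I-\mu\sum_{k\in I}s_ka_k\Big)+\zeta_i,\qquad
\theta_i=\frac{s_i\sigma_i^2}{\sum_{k\in I}s_k^2\sigma_k^2}.
\end{equation}
The family $(\zeta_i)$ is centered, jointly Gaussian with the data, and uncorrelated with $T_I$ and with each $z_j$, $j\notin I$. It is therefore independent of the $\sigma$-field $\mathcal F$ generated by $T_I$ and $(z_j)_{j\notin I}$. Each cross-covariance $\operatorname{Cov}(\zeta_i,\zeta_k)$ is a multiple of the identity matrix.

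\emph{Step 2: on $A_I$, the minimizer is determined by $\mathcal F$.} Consider the $\mathcal F$-measurable convex function
\[
\tilde H(v)=\sum_{i\in I}s_i\kappa_i-\ip{T_I}{v}+\sum_{j\notin I}s_j(\kappa_j-\ip{z_j}{v})_+ .
\]
When $\tilde H$ is binding, the argument for \eqref{eq:growth} shows that it has a unique minimizer $\tilde w$ over the unit ball. Let $G\in\mathcal F$ be the event that $\tilde H$ is binding and $\ip{z_j}{\tilde w}\ge\kappa_j$ for all $j\notin I$.

The convex functions $H_{s(t)}$ and $\tilde H$ agree near any point $v$ with $\ip{z_i}{v}<\kappa_i$ for all $i\in I$. For a convex function, being a minimizer over the ball and being an unconstrained minimizer are both local properties. Hence
\begin{equation}\label{eq:event}
A_I=G\cap\{\ip{z_i}{\tilde w}<\kappa_i\text{ for all }i\in I\},
\end{equation}
and $w=\tilde w$ on $A_I$. On $G$, let $\tilde P$ project onto the orthogonal complement of $\tilde w$ and of those $z_j$, $j\notin I$, with $\ip{z_j}{\tilde w}=\kappa_j$. On $A_I$ we have $P=\tilde P$. By \eqref{eq:explicit}, $\nu$ also agrees there with an $\mathcal F$-measurable variable.

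\emph{Step 3: the selection does not involve the directions of motion.} Condition on $\mathcal F$ and suppose that $G$ holds. By \eqref{eq:decomp} and \eqref{eq:event}, the event $A_I$ depends on $(\zeta_i)$ only through the numbers $\ip{\zeta_i}{\tilde w}$. Since $\tilde P\tilde w=0$, Step 1 shows that these numbers are jointly independent of the centered vectors $\tilde P\zeta_i$. Consequently,
\[
\E\big[\one_{A_I}h(w,\nu)P\zeta_i\big]=0\qquad(i\in I).
\]
Finally, $PT_I=0$ on $A_I$, so \eqref{eq:decomp} gives there
\[
P\dot T_I=D_I(t)\,P\mu+\sum_{i\in I}\dot s_iP\zeta_i .
\]
Take the inner product with $\mu$, multiply by $\one_{A_I}h(w,\nu)$, and take expectations.
\end{proof}

The estimator may select any subset $I$. What makes the argument global is that one segment improves the signal-to-noise ratios of all subsets at once.

\begin{lemma}\label{lem:sign}
If $s'$ is flatter than $s$, then $D_I(t)\ge0$ for all $I$ and all $t\in(0,1)$. The inequality is strict if $s_i/s_i'$ is not constant on $I$.
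\end{lemma}

\begin{proof}
Put $\pi_i=s_i(t)a_i$, $u_i=\dot s_i/s_i(t)$ and $v_i=s_i(t)\sigma_i^2/a_i$. With all sums over $I$,
\[
D_I=\frac{\sum\pi_iu_i\sum\pi_iv_i-\sum\pi_iu_iv_i\sum\pi_i}{\sum\pi_iv_i}
=-\frac{\sum_{i<j}\pi_i\pi_j(u_i-u_j)(v_i-v_j)}{\sum\pi_iv_i}.
\]
In terms of $q_i=s_i/s_i'$,
\[
u_i=\frac{1-q_i}{(1-t)q_i+t},\qquad v_i=\frac{s_i'\sigma_i^2}{a_i}\big((1-t)q_i+t\big).
\]
If $q_i=q_j$, then $u_i=u_j$. If $q_i>q_j$, then $u_i<u_j$, and \eqref{eq:flat} gives $v_i>v_j$.
\end{proof}

\subsection{Proof of stochastic dominance}\label{sec:dominance}

Let $f\in C^1[-1,1]$ satisfy $0\le f'\le1$. For $\delta>0$ define
\[
Y_\delta=\int_0^1\one\{H_{s(t)}\text{ binding},\ \nu>\delta\}\,f'(m)\,\frac{\ip{\mu}{P\dot T_I}}{\nu}\,dt .
\]
The integrand is bounded in absolute value by $\delta^{-1}\sum_i|\dot s_i|\|z_i\|$. Fubini's theorem and Lemmas~\ref{lem:drift} and~\ref{lem:sign} therefore give
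\begin{equation}\label{eq:positive}
\E Y_\delta=\int_0^1\E\Big[\one\{H_{s(t)}\text{ binding},\ \nu>\delta\}\,f'(m)\,\frac{\|P\mu\|^2D_I(t)}{\nu}\Big]dt\ \ge\ 0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first justify letting $\delta\to0$. If $P\dot T_I\neq0$, then $I\ne\emptyset$ and $|J|\le N-2$. By \eqref{eq:explicit}, on the binding event
\[
\frac{\|P\dot T_I\|}{\nu}\le\Big(\sum_i|\dot s_i|\|z_i\|\Big)\sum_{I',J'}\frac{1}{\|Q_{J'}T_{I'}\|},
\]
where the sum runs over disjoint sets with $I'\ne\emptyset$ and $|J'|\le N-2$. Given $(z_j)_{j\in J'}$, the vector $Q_{J'}T_{I'}$ is an isotropic Gaussian vector in a space of dimension at least two. Its variance is bounded below uniformly in $t$, because $s$ and $s'$ are strictly positive. Its density is thus uniformly bounded, and so $\sup_t\E\|Q_{J'}T_{I'}\|^{-3/2}<\infty$. By H\"older's inequality, the displayed bound is integrable over $t$ and the data. Dominated convergence on the left of \eqref{eq:positive}, and monotone convergence on the right, extend that identity to $\delta=0$.

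Since $M\le N$, there is almost surely a vector $u$ with $\ip{z_i}{u}=1$ for all $i$. There are two cases.

Suppose that some $w$ in the unit ball satisfies $\ip{z_i}{w}\ge\kappa_i$ for all $i$. Moving from $w$ in the direction $u$ gives such a point on the sphere. The minimizers on the sphere are then exactly the points of zero loss, whatever the positive weights. Hence $m(s)=m(s')$. No $H_{s(t)}$ is binding, so $Y_0=0$.

Otherwise, each $H_{s(t)}$ has a positive minimum over the ball but vanishes at a large multiple of $u$. Every $H_{s(t)}$ is then binding, and Lemma~\ref{lem:path} applies.

In both cases $Y_0=f(m(s'))-f(m(s))$. We have proved the exact formula
\begin{equation}\label{eq:identity}
\E f(m(s'))-\E f(m(s))=\int_0^1\E\Big[\one\{H_{s(t)}\text{ binding}\}\,f'(m)\,\frac{\|P\mu\|^2D_I(t)}{\nu}\Big]dt\ \ge0 .
\end{equation}
By scaling, it holds for every nondecreasing $C^1$ function. Approximating the indicator of $(c,\infty)$ gives the dominance.

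For the strict inequality, take $f(m)=m$, and note that non-proportional weights force $N\ge M\ge2$. The event that $\|z_i\|<\kappa_i$ for all $i$ has positive probability. On it, almost surely, $H_{s(t)}$ is binding, $I=\{1,\dots,M\}$, and $\|P\mu\|^2=1-m^2>0$. Lemma~\ref{lem:sign} gives $D_I(t)>0$, so \eqref{eq:identity} is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $\Delta_t=\Delta(s(t))$, and set
\[
\delta=\gamma M/4,\qquad \Lambda=\sum_i(2|\kappa_i|+3\|z_i\|),\qquad B=\Big\{\min_{t\in[0,1]}\Delta_t\le\delta\Big\}.
\]
Outside $B$, \eqref{eq:growth} and Lemma~\ref{lem:path} give $Y_\delta=f(m(s'))-f(m(s))$. Moreover $|Y_\delta|\le\Lambda/\delta$ always. By \eqref{eq:positive},
\[
\E f(m(s))-\E f(m(s'))\le\E\big[f(m(s))-f(m(s'))+Y_\delta\big]\le\E\big[\one_B\,(2+\Lambda/\delta)\big].
\]
The map $t\mapsto\Delta_t$ is $\Lambda$-Lipschitz. On $B$, the set $\{t:\Delta_t\le2\delta\}$ therefore has length at least $\min(1,\delta/\Lambda)$, and so
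\[
\one_B\le(1+\Lambda/\delta)\int_0^1\one\{\Delta_t\le2\delta\}\,dt .
\]

For fixed $w$, the value $H_{s(t)}(w)$ is an $L\sqrt M\|w\|$-Lipschitz function of $(\xi_1,\dots,\xi_M)$. Hence $\Delta_t$ is $3L\sqrt M$-Lipschitz in these variables. A $\lambda$-Lipschitz function of a standard Gaussian vector falls below its mean by $x$ or more with probability at most $e^{-x^2/(2\lambda^2)}$ \citep[Theorem 5.6]{blm}. With \eqref{eq:cond}, this gives
\[
\Prob(\Delta_t\le2\delta)\le e^{-\gamma^2M/(72L^2)}.
\]
Combining the last three displays by the Cauchy--Schwarz inequality yields
\[
\E f(m(s))-\E f(m(s'))\le\big(\E(2+\Lambda/\delta)^4\big)^{1/2}e^{-\gamma^2M/(144L^2)}.
\]
The prefactor is at most $CL^2N/\gamma^2$, because $(\E\Lambda^4)^{1/4}$ is at most an absolute constant times $LM\sqrt N$.

The left side equals $\int_{-1}^1 f'(c)\,[\Prob(m(s)>c)-\Prob(m(s')>c)]\,dc$. To finish, let $f'$ converge in $L^1$ to the indicator of the set where the bracket is positive.
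\end{proof}

\paragraph{Some hypothesis is needed when $M>N$.}
Take $N=1$, $M=2$, $\mu=a_i=\sigma_i=1$ and $\kappa_1=0$, and let $\kappa_2\to\infty$. Then $H_s(-1)-H_s(1)\to s_1z_1+2s_2z_2$. The probability that $m=1$ tends to $\Phi(3/\sqrt5)$ for $s^*=(1,1)$, and to the larger value $\Phi(\sqrt2)$ for $s=(2,1)$.

\subsection{Consequences for imbalanced classification}

The following conclusions concern the hinge loss in the two-class model. They are exact under the hypotheses of Theorem~\ref{thm:exact}, and hold up to the stated error under those of Theorem~\ref{thm:general}.

\paragraph{Symmetric classes.}
Equal weights are best at every bias and every imbalance. With $s_++s_-=1$, the overlap is stochastically nondecreasing in $s_+$ on $(0,1/2]$ and nonincreasing on $[1/2,1)$. At a fixed bias, upweighting the minority class thus cannot lower even the expected error on that class.

\paragraph{Unequal variances.}
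For $a_\pm=1$, the best weight is $s_+=\sigma_-^2/(\sigma_+^2+\sigma_-^2)$. It does not depend on the class frequencies.

\paragraph{Centered data.}
Suppose that the variances are equal and that the origin is the population mean of the inputs, rather than the midpoint of the two centers. Then $r_+a_+=r_-a_-$, and so $s^*_y\propto1/r_y$. Inverse-frequency weighting is now optimal. The position of the origin therefore decides whether rebalancing helps the feature, while the training bias has no influence on the best weights.

\paragraph{Resampling.}
A resampling scheme that looks only at the labels produces random multiplicities independent of $(\xi_i)$. The theorems apply conditionally on these multiplicities. Theorem~\ref{thm:exact} covers oversampling that retains every sample, and Theorem~\ref{thm:general} also covers undersampling.

\subsection{Other convex losses}\label{sec:converse}

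Let the classes be symmetric, and let $\ell:\R\to\R$ be convex, nonincreasing and nonconstant. In this subsection, $m(s)$ is the overlap of a minimizer of
\[
\sum_i s_{y_i}\,\ell(\ip{z_i}{w}+y_ib)
\]
over the unit sphere, with $s_\pm>0$. Let $g$ be minus the right derivative of $\ell$. It is nonnegative, nonincreasing and right-continuous.

We say that $\ell$ is of \emph{hinge type} if $g$ takes only one positive value. Equivalently, $\ell$ is affine or has the form $c(\kappa-h)_++c'$. For these losses, equal weights are stochastically optimal when $M\le N$, by Theorem~\ref{thm:exact}; the affine case follows by letting $\kappa\to\infty$. Part (a) below shows that this property characterizes them. Part (b) shows that, for other losses in large samples, equal weights fail at \emph{every} nonzero bias.

\begin{theorem}\label{thm:converse}
Let $N\ge2$ be fixed, and suppose that $\ell$ is not of hinge type.
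\begin{enumerate}
\item[(a)] Fix any $M$ and any labels that include both classes. There are a translate $\ell(\cdot-\kappa)$ of the loss, a bias $b$, a noise level $\sigma$, and class weights $s$ such that the overlap with equal weights does not stochastically dominate $m(s)$.
\item[(b)] Suppose that $g(h)\le Ce^{C|h|}$ for some $C$, and that the labels are i.i.d.\ with probabilities $r_\pm>0$. Fix any $\sigma>0$ and $b$, and put $g_y=g(1+yb+\sigma Z)$. As $M\to\infty$,
\[
2M(1-m(s))\ \xrightarrow{\ d\ }\ \sigma^2\,\frac{\sum_yr_ys_y^2\,\E g_y^2}{\big(\sum_yr_ys_y\,\E g_y\big)^2}\ \chi^2_{N-1}.
\]
The coefficient is minimized exactly when $s_y\propto\E g_y/\E g_y^2$. These weights satisfy $s_+>s_-$ if $b>0$, and $s_+<s_-$ if $b<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $g$ is monotone and right-continuous and takes two positive values, it has continuity points $h_-<h_+$ with $g(h_-)>g(h_+)>0$. Choose $\kappa$ and $b$ so that $1-\kappa\pm b=h_\pm$.

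Fix $(\xi_i)$ and let $\sigma\to0$. The objective converges uniformly to $\sum_is_{y_i}\ell(h_{y_i}-1+\ip{w}{\mu})$, whose only minimizer on the sphere is $\mu$. Hence $\hat w\to\mu$. By the Lagrange multiplier rule, there are subgradients $-g_i$ of the individual losses at $\hat w$ such that $V=\sum_is_{y_i}g_iz_i$ is a multiple of $\hat w$. Continuity of $g$ at $h_\pm$ gives $g_i\to g(h_{y_i})$. So $\hat w=V/\|V\|$ for small $\sigma$.

Put $c_i=s_{y_i}g(h_{y_i})$, and let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to $\mu$. Then
\[
\frac{2(1-m(s))}{\sigma^2}\ \longrightarrow\ \frac{\|\sum_ic_i\xi_i^\perp\|^2}{(\sum_ic_i)^2},
\qquad\text{which has the law of}\quad \frac{\sum_ic_i^2}{(\sum_ic_i)^2}\,\chi^2_{N-1}.
\]
The coefficient equals $1/M$ for $s_y=1/g(h_y)$ and is strictly larger for equal weights. For small $\sigma$, the former weights therefore give a strictly larger value of $\Prob(m>1-\sigma^2)$.

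(b) The population objective on the sphere is $R(\ip{w}{\mu})$, where $R(m)=\sum_yr_ys_y\E\,\ell(m+yb+\sigma Z)$ is smooth and strictly decreasing. The uniform law of large numbers gives $\hat w\to\mu$ in probability. Near $\mu$, write $w=\sqrt{1-\|\theta\|^2}\,\mu+\theta$ with $\theta\perp\mu$.

We use Theorem 5.23 of \citet{vdv}. It assumes that the per-sample criterion is locally Lipschitz in $\theta$ with a square-integrable constant and is almost surely differentiable at the population minimizer $0$. It also assumes that the population criterion has a second-order expansion there with nonsingular Hessian $W$. It concludes that a consistent minimizer satisfies $\sqrt M\hat\theta\xrightarrow{d}\mathcal N(0,W^{-1}\Sigma W^{-1})$, where $\Sigma$ is the second-moment matrix of the per-sample gradient.

The Lipschitz condition follows from the growth bound on $g$. Differentiability holds because $\ell$ has at most countably many kinks. The gradient is $-s_yg(\ip{z}{\mu}+yb)\,\sigma\xi^\perp$, and $\xi^\perp$ is independent of $(y,\ip{z}{\mu})$. Thus
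\[
W=\Big(\sum_yr_ys_y\E g_y\Big)\mathrm{Id},\qquad \Sigma=\sigma^2\Big(\sum_yr_ys_y^2\E g_y^2\Big)\mathrm{Id}.
\]
Since $2(1-m)=\|\hat\theta\|^2(1+o_P(1))$, the limit law follows. The Cauchy--Schwarz inequality identifies the minimizing weights.

It remains to compare them. The ratio $\rho(c)=\E g(c+\sigma Z)^2/\E g(c+\sigma Z)$ is the mean of $g(h)$ under the density proportional to $g(h)e^{-(h-c)^2/(2\sigma^2)}$. Under this density,
\[
\rho'(c)=\sigma^{-2}\operatorname{Cov}(g(h),h)<0,
\]
because $g$ is nonincreasing and is not almost everywhere constant on $\{g>0\}$. The optimal ratio is $s_+/s_-=\rho(1-b)/\rho(1+b)$, which proves the last claim.
\end{proof}

\subsection{Relation to the replica equations}

We return to the zero-one observation that prompted the question. This subsection concerns the replica symmetric equations of \citet{ot} only. It makes no claim about the actual zero-one minimizer, and none of the results above depends on it.

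Let $\alpha=M/N$. Eliminating the conjugate order parameters from their zero-temperature energy leaves two equations for $m$ and a susceptibility $\chi$:
\begin{equation}\label{eq:eos}
m=\alpha\sum_y\frac{r_y}{\sigma_y^2}\,\E V_y,\qquad 1-m^2=\alpha\sum_y\frac{r_y}{\sigma_y^2}\,\E V_y^2 .
\end{equation}
Here $V_y$ minimizes $V^2/2+\tau_y\ell(X_y+V)$, with $X_y=m+yb+\sigma_yZ$ and $\tau_y=\chi s_y\sigma_y^2$.

For the hinge loss, $V=\min\{(\kappa-X)_+,\tau\}$. For the zero-one loss, $V=-X\,\one\{-\sqrt{2\tau}<X<0\}$. In both cases
\[
\partial_\tau\E V^2=k(\tau)\,\partial_\tau\E V,
\]
with $k(\tau)=2\tau$ and $k(\tau)=\sqrt{2\tau}$, respectively. The factor $k$ does not depend on the law of $X$, and hence not on the bias.

If $s_y\propto\sigma_y^{-2}$, then $\tau_+=\tau_-=\tau$. The derivatives of the right sides of \eqref{eq:eos} in $s_+$ and in $\chi$ are then both multiples of $(1,k(\tau))$. Wherever the Jacobian of the system in $(m,\chi)$ is nonsingular, Cramer's rule gives $dm/ds_+=0$, whatever $b$ and $r_+$ may be. For equal variances, this accounts for the stationarity at $s_+=1/2$ that \citet{ot} observed after maximizing over $b$.

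\section{Conclusion}\label{sec:conclusion}

We asked when the best sample weights for learning the discriminative direction are independent of the bias. For the unit-norm hinge classifier on isotropic Gaussian classes, the weights $a_i/\sigma_i^2$ are stochastically optimal at every fixed bias. This is exact among positive weights for $M\le N$, and holds up to an exponentially small error under condition \eqref{eq:cond}. Among convex nonincreasing losses, only those of hinge type behave in this way.

The constants in Theorem~\ref{thm:general} have not been optimized, and its bound is informative only for large $M$. We have not treated the regime in which the ball constraint is slack and minimization over the sphere is nonconvex. The minimizer can then jump as the weights vary, and the drift identity does not control the jumps. The same obstacle arises for the zero-one loss, for which a finite-sample comparison remains open.

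\appendix

\section{Proof of Proposition~\ref{prop:cond}}\label{app:cond}

Let $F(\rho)=\min_{\|w\|\le\rho}H_s(w)$. This function is convex and nonincreasing, so for $\rho\ge2$,
\[
\Delta(s)\ge\frac{F(1)-F(\rho)}{\rho-1}\ge\frac{F(1)-H_s(\rho\mu)}{\rho-1}.
\]
Also, $F(1)$ is at least the weighted sum of the minima of the individual groups. It therefore suffices to treat one group, provided that the same $\rho$ is used for all groups.

Consider a group of $n\ge\alpha_0N$ samples from class $y$, with unit weights. Put $\kappa_y=\kappa-yb$ and $X=a_y+\sigma_yZ$. For any subset $S$ of the group, which may depend on the data,
\begin{equation}\label{eq:dual}
\min_{\|w\|\le1}\sum_i(\kappa_y-\ip{z_i}{w})_+\ \ge\ |S|\kappa_y-\Big\|\sum_{i\in S}z_i\Big\|.
\end{equation}
Take $S$ to be the whole group. By Jensen's inequality, the expected minimum per sample is at least $\kappa_y-(a_y^2+\sigma_y^2/\alpha_0)^{1/2}$. The expected loss per sample at $\rho\mu$ is $\kappa_y-\rho a_y+\E(\rho X-\kappa_y)_+$.

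Choose $\rho\ge2$ so that $\rho a_y\ge(a_y^2+\sigma_y^2/\alpha_0)^{1/2}+2$ for both classes. Then choose $\kappa_0$ so that $\E(\rho X-\kappa_0)_+\le1$ for both classes. The first claim follows with $c_0=1/(\rho-1)$.

Now let $a_y=1$, $\sigma_y=0.6$ and $\alpha_0=3$, and take $\rho=2$. If $\kappa_y\ge2$, the preceding bounds give a gap per sample of at least $2-\sqrt{1.12}-1.2\,\varphi(0)>0.46$.

If $1\le\kappa_y\le2$, take $S=\{i:\ip{z_i}{\mu}<1\}$ in \eqref{eq:dual}. The variable $X\one\{X<1\}$ has mean $q=\frac12-0.6\,\varphi(0)\in(0.260,0.261)$ and variance less than $0.14$. Each of the other $N-1$ coordinates of $z_i\one\{i\in S\}$ has mean zero and variance $0.18$. Hence
\[
\E\Big\|\sum_{i\in S}z_i\Big\|\le(n^2q^2+0.18\,Nn)^{1/2}\le0.358\,n ,
\]
and the expected minimum per sample is at least $\kappa_y/2-0.358$. On the other hand,
\[
\E(1-2X)_+=1.2\,\varphi(5/6)-\Phi(-5/6)\le0.136,
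\]
and $\kappa_y\mapsto\E(\kappa_y-2X)_+$ has slope at most $1/2$ on $[1,2]$. The gap per sample is therefore at least $\frac12-0.358-0.136=0.006$. \qed

\section{Proof of Corollary~\ref{cor:uniform}}\label{app:uniform}

We may assume $\gamma\le1$ and $s^*_++s^*_-=1$. Put $\eta=\gamma\varepsilon/8$. For given $(s,b)$, with objective $H$, define the smoothed overlap
\[
\bar m=\frac1{\eta M}\Big(\min_{\|w\|\le1}H(w)-\min_{\|w\|\le1}\big[H(w)-\eta M\ip{\mu}{w}\big]\Big)\in[-1,1].
\]
Suppose that $\Delta\ge\gamma M/4$. Testing the second minimum at $\hat w$ gives $\bar m\ge m$. Bounding it from below by \eqref{eq:growth} gives $\bar m\le m+\eta M/(2\nu)$. Thus
\begin{equation}\label{eq:sandwich}
m\le\bar m\le m+\varepsilon/4\qquad\text{when }\Delta\ge\gamma M/4 .
\end{equation}

Both $\Delta/M$ and $\bar m$ are $O(M^{-1/2})$-Lipschitz functions of $(\xi_i)$. At each fixed $(s,b)$, a deviation of fixed size from their means therefore has exponentially small probability. Since $N/M$ is bounded, we also have $\max_i\|z_i\|=O(\sqrt M)$ outside an event of exponentially small probability. When this bound holds, both functions are $O(\sqrt M)$-Lipschitz in $(s_+,b)$. Their expectations are $O(\sqrt M)$-Lipschitz as well.

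A union bound over a grid of $O(M)$ points now shows the following. With probability at least $1-Ce^{-cM}$, simultaneously for all $(s_+,b)\in[0,1]\times K$,
\[
\Delta(s,b)\ge\gamma M/4,\qquad|\bar m(s,b)-\E\bar m(s,b)|\le\varepsilon/8 .
\]
Theorem~\ref{thm:general} gives $\E m(s,b)\le\E m(s^*,b)+o(1)$ uniformly. Together with \eqref{eq:sandwich}, this yields $\E\bar m(s,b)\le\E\bar m(s^*,b)+\varepsilon/4+o(1)$. On the event above, therefore,
\[
m(s,b)\le\bar m(s,b)\le\bar m(s^*,b)+\frac\varepsilon2+o(1)\le m(s^*,b)+\frac{3\varepsilon}4+o(1).
\]
This proves the claim for large $M$, and enlarging $C$ covers the remaining values. \qed

\end{document}
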